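# Unbiased Graphical Least Squares Estimation for Non-Gaussian Recursive Designs and Its Worst-Case Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies exactly unbiased estimation of regression coefficients when the number of covariates $v$ may be far larger than the sample size $N$. The covariates follow linear equations along a known directed acyclic graph of blocks, which need not be decomposable. No graphical or linear structure is imposed within the initial block, whose size is arbitrary. Let $\omega$ be the largest size of a later block together with its parents. Assuming bounded conditional densities and moments of order $4\omega+1$, we give closed-form unbiased estimators of all coefficients outside the initial block. They need $N>\omega$ if the reverse regressions are linear, $N>\omega+1$ if the errors of the equations are conditionally symmetric, and $N>2\omega$ if these errors are independent, with any shape. For every $\omega\ge2$, each bound is optimal among all estimators in the worst case over graphs. The first case extends the theorem of Aldahmani, Dai and Zhang (2019). We also show that their estimator can be biased under the conditions they state.

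**Keywords:** Graphical Least Squares; Directed Acyclic Graph; Non-Gaussian Design; Sample Size; Unbiased Estimation.

## 1 Introduction

### 1.1 Graphical least squares and its relation with linear regression

Regressions on asset returns often involve many more assets than observations. In the model

$$\boldsymbol y=\mathbf x\boldsymbol\beta+\boldsymbol\epsilon, \tag{1}$$

with an $N\times v$ random design $\mathbf x$, ordinary least squares is then unavailable, and penalized estimators are biased.

Aldahmani and Dai (2015) and Aldahmani, Dai and Zhang (2019, henceforth ADZ) proposed to use a graphical model for the covariates. For a decomposable graph with cliques $\mathcal C$ and separators $\mathcal S$, their graphical least squares estimator (GLSE) is

$$\hat{\boldsymbol\beta}^g=\Big[\sum_{C\in\mathcal C}[(ssd_C)^{-1}]^\Gamma-\sum_{S\in\mathcal S}[(ssd_S)^{-1}]^\Gamma\Big]\mathbf x'\boldsymbol y. \tag{2}$$

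Here $ssd_A=\mathbf x_A'\mathbf x_A$, and $[\cdot]^\Gamma$ denotes padding with zeros. Theorem 2.1 of ADZ asserts that (2) is unbiased when $N$ exceeds every clique size and the remaining variables of each clique are linear in its separator, with conditionally independent errors. Normality is not assumed. Their Proposition 3.1 treats the hybrid version (HGLSE), in which one large clique receives a ridge penalty and unbiasedness is asserted outside it.

### 1.2 Non-Gaussian designs and their challenges

Two difficulties arise. First, making a sparse graph decomposable can create very large cliques. Second, the proof in ADZ uses, in its equation (28), that earlier variables also have a linear regression on later ones. This does not follow from the stated conditions, and it can fail for skewed errors. Section 2.3 shows that the conclusion can then fail too.

Other work does not fill this gap. Markov neighborhood regression (Liang et al., 2022) uses local regressions for Gaussian designs. For non-Gaussian covariates, E-estimation (Robins et al., 1992) and least squares in linear structural equation models (Guo and Perković, 2022) have asymptotic guarantees. Dereziński et al. (2022) obtain exact unbiasedness by changing the sampling distribution, with $N\ge v$. Finally, the permutation methods of Lei and Bickel (2021), Guan (2024) and Wen et al. (2025) are valid in finite samples, but they concern tests.

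### 1.3 The new methodology and paper structure

We replace the decomposable graph by any known directed acyclic graph of blocks. Let $\omega$ be the largest size of a non-initial block together with its parents, which plays the role of the clique size. Under the linear equations and regularity conditions of Section 2.1, we obtain the following results for the coefficients outside the initial block.

| Further assumption | An unbiased estimator exists if | For some graph, none exists if |
|---|---|---|
| Linear reverse regressions | $N>\omega$ | $N\le\omega$ |
| Conditionally symmetric errors | $N>\omega+1$ | $N\le\omega+1$ |
| Independent errors of any shape | $N>2\omega$ | $N\le2\omega$ |

The first row is a short extension of the argument of ADZ. The main contributions are the other two rows, which need new estimators and a lower bound covering every estimator. With no further assumption, no bound in terms of $\omega$ is possible.

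Several ingredients have earlier sources. Proving unbiasedness by a change of sign goes back at least to Kakwani (1967), and the leave-one-out device resembles that of Angrist et al. (1999). Matching nuisance terms under a cyclic shift is the idea of Lei and Bickel (2021). Projecting off a design together with its permuted copy is used by Wen et al. (2025) and Guan (2024). The polarization argument in the lower bounds follows Halmos (1946).

Section 2 gives the notation, the basic idea and the counterexample. Section 3 presents the estimator and the main theorem. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The rows of $(\mathbf x,\boldsymbol\epsilon)$ are independent and identically distributed, and $\mathrm E(\boldsymbol\epsilon\mid\mathbf x)=0$. For a matrix $A$ of full column rank, write

$$A^+=(A'A)^{-1}A',\qquad M_A=I-AA^+,\qquad \operatorname{vol}(A)=\det(A'A)^{1/2}.$$

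If $A$ has no columns, then $M_A=I$ and $\operatorname{vol}(A)=1$. The operator norm is $|A|$, and $K$ denotes a constant that may change from line to line.

The set $V=\{1,\dots,v\}$ is divided into consecutive blocks $B_0,\dots,B_q$. Put $H_k=B_0\cup\dots\cup B_k$. Each block $B_k$, $k\ge1$, has a known *parent set* $S_k\subseteq H_{k-1}$, which is otherwise arbitrary. Put $C_k=S_k\cup B_k$, and let $b_k,s_k,c_k$ be the sizes of $B_k,S_k,C_k$. A decomposable graph with a perfect ordering of cliques is the special case in which $B_0$ is the first clique and the $S_k$ are the separators.

We fix a ridge parameter $\lambda\ge0$ for the initial block. Let $\omega=\max_{k\ge1}c_k$, with $|B_0|$ included in the maximum only when $\lambda=0$. The following conditions refer to a single row.

**Condition 2.1.** *For $k=1,\dots,q$ there is an unknown constant matrix $\mathbf r_k$ such that*

$$\mathbf x_{B_k}=\mathbf x_{S_k}\mathbf r_k+\boldsymbol\xi_k,\qquad \mathrm E(\boldsymbol\xi_k\mid\mathbf x_{H_{k-1}})=0 .$$

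**Condition 2.2.** *Each block $B_k$, $k\ge1$, is of a known type among the following.*

- *(L) $\mathrm E(\mathbf x_{H_{k-1}}\mid\mathbf x_{C_k})$ is a linear function of $\mathbf x_{S_k}$.*
- *(S) The conditional law of $\boldsymbol\xi_k$ given $\mathbf x_{H_{k-1}}$ is symmetric about zero.*
- *(I) $\boldsymbol\xi_k$ is independent of $\mathbf x_{H_{k-1}}$.*

Type (L) is the property used in the proof of ADZ. Type (S) allows the scale and shape of the error to depend on all earlier variables. Type (I) allows arbitrary skewness.

**Condition 2.3.** *Each variable in $C_1\cup\dots\cup C_q$, and in $B_0$ if $\lambda=0$, has a bounded conditional density given the variables with smaller indices. The covariates and $\epsilon$ have finite moments of order $4\omega+1$.*

Condition 2.3 serves only to make the estimator well defined and integrable, which ADZ take for granted.

### 2.2 Basic idea

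For an $s_k\times b_k$ matrix $\boldsymbol\rho$, let $R_k(\boldsymbol\rho)$ be the $v\times b_k$ matrix with the identity in rows $B_k$, with $-\boldsymbol\rho$ in rows $S_k$, and with zeros elsewhere. Put $R_k=R_k(\mathbf r_k)$, so that $\mathbf xR_k=\boldsymbol\xi_k$. Let $R_0$ be the columns $B_0$ of the identity, and put $\boldsymbol\xi_0=\mathbf x_{B_0}$.

The matrix $(R_0,\dots,R_q)$ is unit triangular. Hence there are unique vectors $\boldsymbol\tau_k$ with

$$\boldsymbol\beta=\sum_{k=0}^qR_k\boldsymbol\tau_k,\qquad \boldsymbol y=\sum_{k=0}^q\boldsymbol\xi_k\boldsymbol\tau_k+\boldsymbol\epsilon. \tag{3}$$

It is therefore enough to find, for each $k\ge1$, a $v\times N$ matrix $F_k$ that depends only on $\mathbf x_{C_k}$ and satisfies

$$\mathrm E(F_k\mathbf x_{H_{k-1}})=0,\qquad \mathrm E(F_k\boldsymbol\xi_k)=R_k. \tag{4}$$

Then $F_k\boldsymbol y$ will be unbiased for $R_k\boldsymbol\tau_k$.

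### 2.3 The bias of the GLSE

**Proposition 2.1.** *For every $N\ge3$ there is a design on the path $1-2-3-4$ for which the GLSE of $\beta_4$ is biased. The design has independent centered errors with bounded densities and all moments, and it satisfies Conditions 2.1 and 2.2 of ADZ. The same bias occurs for the HGLSE with penalized clique $\{1,2\}$.*

*Proof.* See Appendix A. □

Thus Theorem 2.1 and Proposition 3.1 of ADZ are false as stated.

## 3 The recursive GLSE

### 3.1 The weights for one block

Fix $k\ge1$, and write $Z=\mathbf x_{S_k}$, $U=\mathbf x_{B_k}$ and $R(\cdot)=R_k(\cdot)$.

For type (L), put

$$F_k=R(Z^+U)\,(M_ZU)^+ . \tag{5}$$

For type (S), let $\boldsymbol h_n$ be the $n$th column of $Z^+$ and $\boldsymbol u_n$ the $n$th row of $U$. Compute $(M_ZU)^+$ from the data with row $n$ deleted, and insert a zero column in position $n$. Call the resulting $b_k\times N$ matrix $E_n$, and put

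$$F_k=\frac1N\sum_{n=1}^NR(N\boldsymbol h_n\boldsymbol u_n)\,E_n. \tag{6}$$

For type (I), let $P$ be the $N\times N$ cyclic shift, let $Q$ be the Moore–Penrose inverse of $I-P'$, and let $D=(\mathbf 1,Z,PZ)$. Denote by $\boldsymbol\rho(U)$ the sum of the two $s_k\times b_k$ blocks of $D^+U$ that correspond to $Z$ and $PZ$. Put

$$G(U)=R(\boldsymbol\rho(U))\,(M_DU)^+,\qquad F_k=\{G(U)-G(PU)\}\,Q. \tag{7}$$

Given the earlier variables, the two terms in braces have the same distribution. Their difference therefore has mean zero, and the factor $Q$ restores the second identity in (4).

### 3.2 The general form of the estimator

The estimator is

$$\hat{\boldsymbol\beta}=\big[(ssd_{B_0}+\lambda I)^{-1}\mathbf x_{B_0}'\boldsymbol y\big]^\Gamma+\sum_{k=1}^qF_k\boldsymbol y. \tag{8}$$

**Condition 3.1.** *For each $k\ge1$, the sample size satisfies $N\ge c_k+1$ for type (L), $N\ge c_k+2$ for type (S), and $N\ge c_k+s_k+2$ for type (I). If $\lambda=0$, then also $N>|B_0|$.*

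Since $s_k\le c_k-1$, the requirement for type (I) holds whenever $N>2\omega$.

**Theorem 3.1.** *Under Conditions 2.1–2.3 and 3.1, the estimator (8) exists almost surely and is integrable.*

*(a) If $\lambda=0$, then $\mathrm E(\hat{\boldsymbol\beta})=\boldsymbol\beta$.*

*(b) If $\lambda>0$, then for an initial block of any size*

$$\mathrm E(\hat{\boldsymbol\beta})=\boldsymbol\beta-\lambda\big[\mathrm E\{(ssd_{B_0}+\lambda I)^{-1}\}\boldsymbol\tau_0\big]^\Gamma .$$

*In particular, $\hat\beta_j$ is unbiased for every $j\notin B_0$.*

*Proof.* See Appendix B. □

**Remark 1.** By the block inversion formula, (5) equals $\{[(ssd_{C_k})^{-1}]^\Gamma-[(ssd_{S_k})^{-1}]^\Gamma\}\mathbf x'$. For a decomposable graph with all blocks of type (L), (8) is therefore the GLSE, or the HGLSE with the penalized clique placed first. Theorem 3.1 thus recovers the results of ADZ under the hypotheses that their proof uses, with the same sample size.

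**Remark 2.** Suppose that the covariates form an $m\times m$ grid, each being linear in its left and lower neighbours with an independent error. Under Condition 2.3, seven observations give an unbiased estimator of all $m^2$ coefficients. The grid has treewidth $m$ for $m\ge2$, so formula (2) on any decomposable graph containing it needs $N\ge m+2$.

**Remark 3.** For types (S) and (I), the proof gives $\mathrm E(F_k\mid\mathbf x_{H_{k-1}})=0$. Suppose that all blocks are of these types. Then the coefficients outside $B_0$ remain unbiased when an arbitrary unknown function of $\mathbf x_{B_0}$, with a finite moment of order $4\omega+1$, is added to the response.

### 3.3 Variance of the estimator

**Proposition 3.1.** *In the setting of Theorem 3.1, suppose that Condition 3.1 holds with $N-2$ in place of $N$, and that the moments of order $12\omega+1$ are finite. Then $\hat{\boldsymbol\beta}$ has finite variance.*

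*Proof.* See Appendix B. □

A larger sample can be divided into groups of a fixed size that meets these requirements. The group estimates are independent and identically distributed. Their average has the expectation given in Theorem 3.1 and is asymptotically normal about it at rate $\sqrt N$. Their sample variance, divided by the number of groups, is unbiased for the variance of the average.

## 4 The necessary sample size

In this section, $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathbf x$. A *model* consists of all row distributions that have a given block structure and given types and that satisfy Conditions 2.1 and 2.3, with $\omega=\max_{k\ge1}c_k$. An estimator is any measurable function of $(\mathbf x,\boldsymbol y)$. It is unbiased if it is integrable with the correct mean for every $\boldsymbol\beta$, every $\sigma>0$ and every distribution in the model.

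**Theorem 4.1.** *Let $\omega\ge2$ and $B_1=\{j\}$. No unbiased estimator of $\beta_j$ exists in any of the following cases.*

*(a) $q=1$, $s_1=\omega-1$, $|B_0|\ge2\omega$, the block is of type (I), and $N\le2\omega$.*

*(b) $q=2$, $s_1=\omega-2$, $b_2=1$, $S_2=S_1\cup\{j\}$, $|B_0|\ge\omega+1$, both blocks are of type (S), and $N\le\omega+1$.*

*(c) $q=1$, $S_1=B_0$, $s_1=\omega-1$, the block is of type (L), and $N\le\omega$.*

*(d) $q=1$, $s_1=\omega-1$, no type is assumed, $x_j$ is conditionally independent of $\mathbf x_{B_0}$ given $\mathbf x_{S_1}$, and $N\le|B_0|$.*

*Proof.* See Appendix C. □

Parts (a)–(c) match Theorem 3.1 exactly. Part (d) shows that Condition 2.2 cannot simply be dropped, since $|B_0|$ is arbitrary. All four graphs are decomposable, so the additional observations are required by the distributions and not by the wider class of graphs.

## 5 Conclusion

For linear recursive designs satisfying Condition 2.3, exact unbiasedness requires neither decomposability nor linear reverse regressions, provided that the errors are symmetric or independent. In the worst case, symmetry costs one more observation than the GLSE, while independence alone raises the requirement from $\omega+1$ to $2\omega+1$.

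The lower bounds concern particular graphs, and those for types (S) and (I) use a large initial block. We have not determined the smallest sample size for each individual graph, and we make no efficiency claim. The graph is assumed to be known. We also assume $\mathrm E(\boldsymbol\epsilon\mid\mathbf x)=0$, which excludes the constant-response regression used by ADZ for portfolio weights.

## A Proof of Proposition 2.1

Take independent variables $e_1,e_2,g_0,\xi$, where $e_1,e_2$ are standard exponential and $g_0$ is standard normal with density $\phi$. Let $\xi$ have density $\phi(1+\delta h)$, where $h$ is bounded and orthogonal to $1$ and $u$ under $\phi$, and $\delta$ is small. Put

$$x_2=e_1-1,\quad x_1=x_2+g_0,\quad x_3=x_2+(1-e_2),\quad x_4=x_3+\xi,\quad y=x_2+\epsilon,$$

with independent standard normal $\epsilon$. The conditions of ADZ hold, and $\beta_4=0$.

Write $z=\mathbf x_3$ and $M=M_z$. The GLSE and the HGLSE of $\beta_4$ both equal $\boldsymbol\xi'M\boldsymbol y/|M\boldsymbol\xi|^2$. The expectation of this ratio is a polynomial in $\delta$, whose linear coefficient is

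$$\Lambda(h)=\sum_n\mathrm E\{h(g_n)\,g'M\mathbf x_2/|Mg|^2\},$$

where $g\sim\mathcal N(0,I_N)$ is independent of $(\mathbf x_2,z)$.

Since $M$ has rank $N-1\ge2$, we have $|Mg|^{-1}\in L^{3/2}$, so $\Lambda$ is continuous on $L^3(\phi)$. The admissible functions $h$ are dense among the elements of $L^3(\phi)$ orthogonal to $1$ and $u$. It therefore suffices to show that $\Lambda(h)\ne0$ for $h(u)=u^3-3u$.

Let $\gamma=M_{\cdot n}/M_{nn}^{1/2}$, which is a unit vector. Given $z$, we have $\mathrm E\{h(g_n)\mid Mg\}=M_{nn}^{3/2}h(\gamma'g)$. Rotational symmetry then gives

$$\mathrm E\Big\{h(g_n)\frac{Mg}{|Mg|^2}\,\Big|\,z\Big\}=\Big(\frac3{N+1}-\frac3{N-1}\Big)M_{nn}M_{\cdot n}.$$

The variable $x_3=e_1-e_2$ is symmetric, and $\mathrm E(x_2\mid x_3)=\max(x_3,0)-1/2$. Thus

$$\Lambda(h)=-\frac6{N^2-1}\sum_{m,n}\mathrm E\{(\max(z_m,0)-1/2)M_{mn}M_{nn}\}.$$

The terms with $m\ne n$ are odd in $z_n$ and vanish. By symmetry in $z_m$, the remaining terms give

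$$\Lambda(h)=-\frac{3N}{N^2-1}\,\mathrm E\{(|z_1|-1)(1-z_1^2/|z|^2)^2\}.$$

The last expectation is the covariance of $|z_1|$ with a strictly decreasing function of $|z_1|$, so it is negative. Hence $\Lambda(h)\ne0$. □

## B Proofs of Theorem 3.1 and Proposition 3.1

### B.1 Integrability

**Lemma B.1.** *Let $m\ge2$ be an integer and $0<p<m$. Let $z\in\mathbb R^N$ have independent coordinates with densities at most $L$, and let $M$ be a fixed orthogonal projection. The following bounds hold with $K$ depending only on $N,L,m,p$.*

*(a) If $M$ has rank at least $m$, then $\mathrm E|Mz|^{-p}\le K$.*

*(b) Suppose that $M\mathbf 1=0$ and that $M$ has rank at least $2m$, or at least $2m+1$ when $N$ is even. Then $\mathrm E\operatorname{vol}(Mz,MPz)^{-p}\le K$.*

*Proof.* Let $T$ have $l$ orthonormal columns. By the Cauchy–Binet formula, some $l\times l$ minor of $T$ has absolute value at least $\binom Nl^{-1/2}$. Conditioning on the other coordinates of $z$ shows that $T'z$ has density at most $L^l\binom Nl^{1/2}$. (Rudelson and Vershynin (2015) give a sharper bound.) Hence, if $A$ has $l$ singular values at least $\gamma>0$, then

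$$\Pr(|Az|\le\delta)\le K(\delta/\gamma)^l. \tag{9}$$

This proves (a).

For (b), let $(a,b)$ be a real unit vector. The normal matrix $aI+bP'$ has eigenvalues $a+b\zeta$ with $\zeta^N=1$. For non-real $\zeta$, these are bounded away from zero uniformly in $(a,b)$. The real eigenvalues of $P$ have eigenvectors $\mathbf 1$ and, for even $N$, the alternating vector. The range of $M$ contains a subspace of dimension $2m$ orthogonal to these eigenvectors. So (9) applies to $A=M(aI+bP)$ with $l=2m$, uniformly in $(a,b)$.

Let $\sigma_1\ge\sigma_2$ be the singular values of $(Mz,MPz)$. If $\sigma_1\le s$ and $\sigma_2\le\delta\le s$, then $|M(aI+bP)z|\le2\delta$ at some point of a fixed $(\delta/s)$-net of the unit circle. Therefore

$$\Pr(\sigma_1\le s,\ \sigma_2\le\delta)\le Ks\,\delta^{2m-1}.$$

It follows that

$$\Pr(\sigma_1\sigma_2\le\delta)\le\Pr(\sigma_1\le\sqrt\delta)+\sum_{i\ge0}\Pr(\sigma_1\le2^{i+1}\sqrt\delta,\ \sigma_2\le2^{-i}\sqrt\delta)\le K\delta^m,$$

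which proves (b). □

**Lemma B.2.** *Let $F$ be the matrix (5), a summand of (6), one of $G(U)$ and $G(PU)$, or $(ssd_{B_0}+\lambda I)^{-1}\mathbf x_{B_0}'$. Then $F$ exists almost surely. Moreover, $|F|(|\mathbf x|+|\boldsymbol\epsilon|)$ is integrable under the assumptions of Theorem 3.1, and square integrable under those of Proposition 3.1.*

*Proof.* Take $m=2$ in the first case and $m=3$ in the second. A matrix $A$ with $l$ columns satisfies $|A^+|\le|A|^{l-1}/\operatorname{vol}(A)$ and $\operatorname{vol}(A)\le|A|^l$. Since $2s_k+b_k\le2\omega-1$, this gives

$$|F|\le K(1+|\mathbf x|)^{2\omega-1}/\Delta .$$

Here $\Delta$ is defined as follows.

- For (5), $\Delta=\operatorname{vol}(Z)\operatorname{vol}(M_ZU)$.
- For a summand of (6), it is the same, with row $n$ deleted in the second factor.
- For $G(U)$, $\Delta=\operatorname{vol}(D)\operatorname{vol}(M_DU)$. For $G(PU)$, replace $U$ by $PU$.
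- For the initial block, $\Delta=\operatorname{vol}(\mathbf x_{B_0})$ if $\lambda=0$, and $\Delta=1$ if $\lambda>0$.

Apply Gram–Schmidt orthogonalization in the order of the variables. In $D$, begin with $\mathbf 1$ and treat each column $z$ of $Z$ together with $Pz$. Up to a constant, $\Delta$ becomes a product with one factor for each variable involved. Each factor has the form $|Mz|$ or $\operatorname{vol}(Mz,MPz)$. Here $z$ is the column of that variable, possibly shifted or with one entry deleted, and $M$ depends only on earlier columns.

By the sample size assumption, the projections in factors of the first form have rank at least $m$. Those in factors of the second form annihilate $\mathbf 1$ and have rank at least $N-2s_k+1\ge2m$. The number $N-2s_k+1$ is odd when $N$ is even, so it is then at least $2m+1$.

Given all earlier columns, $z$ has independent coordinates with bounded densities. Applying Lemma B.1 successively, starting from the last variable, gives $\mathrm E\Delta^{-p}<\infty$ for every $p<m$. In particular, $\Delta>0$ almost surely.

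Hölder's inequality completes the proof, because

$$\frac{2\omega}{4\omega+1}<1-\frac12\qquad\text{and}\qquad\frac{2\omega}{12\omega+1}<\frac12-\frac13 .\qquad\square$$

Lemma B.2 proves Proposition 3.1 and justifies all the expectations below.

### B.2 Unbiasedness

We verify (4) for each type. Write $\boldsymbol\xi=\boldsymbol\xi_k$ and $\mathbf r=\mathbf r_k$, and let $\mathrm E_k$ denote expectation given $\mathbf x_{H_{k-1}}$. The map $R(\cdot)$ is affine.

*Type (L).* We have $F_kZ=0$, and $F_k$ is a function of $\mathbf x_{C_k}$. Conditioning on $\mathbf x_{C_k}$ gives $\mathrm E(F_k\mathbf x_{H_{k-1}})=0$. Also $(M_ZU)^+\boldsymbol\xi=I$, so $F_k\boldsymbol\xi=R(\mathbf r+Z^+\boldsymbol\xi)$. This has conditional mean $R_k$.

*Type (S).* Change the sign of all rows of $\boldsymbol\xi$ except row $n$. This preserves the conditional law of $\boldsymbol\xi$, fixes $\boldsymbol h_n\boldsymbol u_n$, and changes the sign of $E_n$. Hence each summand of (6) has conditional mean zero, and $\mathrm E_kF_k=0$. Since $E_n\boldsymbol\xi=I$,

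$$F_k\boldsymbol\xi=\frac1N\sum_nR(N\boldsymbol h_n\boldsymbol u_n)=R(Z^+U),$$

which has conditional mean $R_k$.

*Type (I).* Put $g(\boldsymbol\xi)=R(\mathbf r+\boldsymbol\rho(\boldsymbol\xi))(M_D\boldsymbol\xi)^+$. We have $\boldsymbol\rho(Z\mathbf r)=\boldsymbol\rho(PZ\mathbf r)=\mathbf r$, and $M_D$ annihilates both $Z$ and $PZ$. Therefore

$$G(U)=g(\boldsymbol\xi),\qquad G(PU)=g(P\boldsymbol\xi).$$

Given $\mathbf x_{H_{k-1}}$, the matrices $\boldsymbol\xi$ and $P\boldsymbol\xi$ have the same law. Hence $\mathrm E_kF_k=0$, and

$$\mathrm E_k(F_k\boldsymbol\xi)=\mathrm E_k\{g(\boldsymbol\xi)Q\boldsymbol\xi\}-\mathrm E_k\{g(P\boldsymbol\xi)QP'(P\boldsymbol\xi)\}=\mathrm E_k\{g(\boldsymbol\xi)Q(I-P')\boldsymbol\xi\}.$$

Now $Q(I-P')=I-\mathbf 1\mathbf 1'/N$ and $g(\boldsymbol\xi)\mathbf 1=0$. The last expression therefore equals

$$\mathrm E_k\{g(\boldsymbol\xi)\boldsymbol\xi\}=\mathrm E_kR(\mathbf r+\boldsymbol\rho(\boldsymbol\xi))=R_k .$$

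This proves (4) in all three cases.

For $l<k$, the matrix $\boldsymbol\xi_l$ is linear in $\mathbf x_{H_{k-1}}$, so $\mathrm E(F_k\boldsymbol\xi_l)=0$ by (4). For $l>k$, the same equality follows from Condition 2.1. Also $\mathrm E(F_k\boldsymbol\epsilon)=0$. By (3), $\mathrm E(F_k\boldsymbol y)=R_k\boldsymbol\tau_k$.

In the same way, the first term of (8) has mean $R_0\mathrm E\{(ssd_{B_0}+\lambda I)^{-1}ssd_{B_0}\}\boldsymbol\tau_0$. Summing over the blocks and using (3) proves Theorem 3.1. □

## C Proof of Theorem 4.1

An estimator may ignore observations, so we take the largest $N$ allowed in each case. Put $d=\omega-1$. Suppose that an unbiased estimator $T$ of $\beta_j$ exists.

### C.1 Reduction to weights

**Lemma C.1.** *There is a function $w(\mathbf x)\in\mathbb R^N$, equivariant under row permutations, with $\mathrm E|w|<\infty$ throughout the model. For every compactly supported or centered Gaussian distribution in the model,*

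$$\mathrm E(w'\mathbf x_k)=\delta_{jk},\qquad k\in V. \tag{10}$$

*Proof.* Let $\phi_N$ be the standard normal density on $\mathbb R^N$, and put $w(\mathbf x)=\int T(\mathbf x,y)\,y\,\phi_N(y)\,dy$. Integrability of $T$ at $\boldsymbol\beta=0$, $\sigma^2=2$ gives $\mathrm E|w|<\infty$.

Take $\sigma=1$, $\beta_k=\theta$ and all other coefficients zero. Differentiating the unbiasedness identity at $\theta=0$ gives (10). To justify the differentiation, note that for $|\theta|\le\theta_0\le1$,

$$|\partial_\theta\phi_N(y-\theta\mathbf x_k)|\le K(1+|\mathbf x_k|)^2e^{3\theta_0^2|\mathbf x_k|^2/2}e^{-|y|^2/4}.$$

The factor involving $\mathbf x_k$ is bounded in the compact case. In the Gaussian case with small $\theta_0$, it is absorbed by doubling the covariance matrix, which stays in the model.

Finally, replace $w$ by the average of $\pi'w(\pi\mathbf x)$ over all permutation matrices $\pi$. □

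Let $u$ be the last column of $\mathbf x$, and let $\mathbf x^\circ$ consist of the other columns. Let $Z$ be the $N\times d$ matrix of parents of $u$, with rows $z_n$. For fixed $\mathbf x^\circ$, write $a(u)=w(\mathbf x^\circ,u)$.

The models in (a), (b) and (d) contain the law in which the entries of $\mathbf x^\circ$ are independent standard normal and the entries of $u$ are independent of them, with density proportional to $(1+u^2)^{-2\omega-2}$. Hence

$$\|a\|=\int|a(u)|(1+|u|^2)^{-(2\omega+2)N}du$$

is a locally integrable function of $\mathbf x^\circ$. For almost every $\mathbf x^\circ$, we can therefore define tempered distributions $\alpha_1,\dots,\alpha_N$ by

$$\langle\alpha_n,\psi\rangle=\int a_nf\,du\qquad\text{when}\quad\psi(t)=\int e^{it'u}f(u)\,du .$$

We use the following *polarization* argument repeatedly. Let $\Theta$ be locally integrable and symmetric in the rows, and let $p_0,p_1,\dots$ be finitely many bounded, compactly supported functions of one row. For $p=p_0+\sum_l\delta_lp_l$, the integral $\int\Theta\prod_np(\text{row }n)$ is a polynomial in $\delta$. If it vanishes on an open set, then it vanishes for all complex $\delta$. Its coefficient of $\delta_1\cdots\delta_N$ then gives $\int\Theta\prod_np_n(\text{row }n)=0$. When $p_0=0$, the polynomial is homogeneous, so the normalization of $p$ is immaterial.

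The next lemma turns the integrability of $a$ into a restriction on $\alpha_n$.

**Lemma C.2.** *For $\mu\ge1$, let $\psi_\mu\in C_c^\infty(\mathbb R^N)$ satisfy $\sup|\partial^\gamma\psi_\mu|\le K_\gamma/\mu$ for every multi-index $\gamma$, including $\gamma=0$. Suppose that the points within distance $3$ of the support of $\psi_\mu\alpha_n$ form a set of volume at most $K\mu$. Then $\langle\alpha_n,\psi_\mu\rangle\to0$ as $\mu\to\infty$. Also $|\langle\alpha_n,\psi_\mu\rangle|\le K'\|a\|$, where $K'$ depends only on $N,\omega,K$ and the $K_\gamma$.*

*Proof.* Let $\kappa_\mu$ be the indicator of the $2$-neighbourhood of that support, convolved with a fixed mollifier supported in the unit ball. Then

$$\langle\alpha_n,\psi_\mu\rangle=\langle\alpha_n,\kappa_\mu\psi_\mu\rangle=\int a_nf_\mu,$$

where $f_\mu$ is the inverse transform of $\kappa_\mu\psi_\mu$.

Each derivative of $\kappa_\mu\psi_\mu$ has $L^1$ norm bounded in $\mu$. Hence $|f_\mu(u)|\le K_l(1+|u|)^{-l}$ for every $l$, which gives the bound. By Plancherel's theorem, $\|f_\mu\|_2^2=O(1/\mu)$, so $f_\mu\to0$ in measure. Dominated convergence gives the limit. □

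Fix an even smooth function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi(z)=\eta(|z|^2)$ for $z\in\mathbb R^d$.

### C.2 Proof of part (a)

Here $N=2d+2$ and $u=\mathbf x_j$.

**Step 1: conditional identities.** Apply (10) to the row densities $p(x^\circ)f(u-zr)$. Here $p$ is a finite mixture of uniform densities on cubes with sides parallel to the axes, $r\in\mathbb R^d$, and $f\in C_c^\infty$ is a density with mean zero. These laws belong to the model.

Polarization in $f$ extends the resulting homogeneous identities to all complex $f\in C_c^\infty$ with $\int uf(u)\,du=0$, since each such function is a linear combination of these densities. Polarization in $p$ shows that the identities hold after integration over any product of cubes. They therefore hold for almost every $\mathbf x^\circ$.

Since $\mathbf x^\circ$ has rank $N$ almost everywhere, we obtain

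$$\int a(Zr+\xi)\prod_nf(\xi_n)\,d\xi=0,\qquad\int a(Zr+\xi)'\xi\prod_nf(\xi_n)\,d\xi=\Big(\int f\Big)^N .$$

Use a countable dense set of pairs $(r,f)$ and the finiteness of $\|a\|$. For almost every $\mathbf x^\circ$, the identities then hold simultaneously for all $r$ and all Schwartz functions $f$ with $\int uf(u)\,du=0$. Equivalently, if $\Psi(t)=\prod_n\psi(t_n)$ with $\psi$ Schwartz and $\psi'(0)=0$, then

$$\langle\alpha_n,e^{it'Zr}\Psi\rangle=0\ \text{ for each }n,\qquad\sum_n\langle\alpha_n,e^{it'Zr}\partial_n\Psi\rangle=i\Psi(0).$$

Let $h_1,\dots,h_m$ be smooth real functions with $h_l'(0)=0$ and $h_1(x)=x^2$. Put $\bar h_l(t)=\sum_nh_l(t_n)$. Take $\psi=\zeta\exp(i\sum_ls_lh_l)$, where $\zeta\in C_c^\infty$ equals $1$ on a sufficiently large interval about zero.

Integrate over $(r,s)$ and use Fourier inversion. This is legitimate because the pairings grow at most polynomially in $(r,s)$. For every smooth compactly supported $J$, we obtain

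$$\langle\alpha_n,J(Z't,\bar h_1,\dots,\bar h_m)\rangle=0, \tag{11}$$

and

$$\sum_n\langle\alpha_n,\chi(Z't)\,\partial_n\Psi\rangle=i\Psi(0)\qquad\text{for }\Psi=J(\bar h_1,\dots,\bar h_m). \tag{12}$$

**Step 2: a generic parent matrix.** Put $W=\ker Z'$. Let $\mathcal L$ consist of the linear forms $t_1,\dots,t_N$ and $\sum_nt_n$. Almost every $Z$ has the following two properties.

- (G1) We have $\dim(Y\cap W)=\max(\dim Y-d,0)$ whenever $Y$ is spanned by indicators of disjoint subsets of $\{1,\dots,N\}$, is the orthogonal complement of such a space, or equals $\ker(\pi+I)$ for a permutation matrix $\pi$.
- (G2) For each $\pi$ and each $\ell\in\mathcal L$, only countably many unit vectors $t\in\ker\ell$ have $t$ and $\pi t$ linearly independent and both in $W$.

Property (G1) holds because it concerns finitely many fixed subspaces. For (G2), the pairs $(Z,t)$ in question form a smooth manifold of dimension $(N-2)+(Nd-2d)=Nd$. By Sard's theorem, almost every $Z$ is a regular value of the projection $(Z,t)\mapsto Z$, and its fibre is then discrete.

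Fix $\mathbf x^\circ$ for which (11), (12), (G1) and (G2) hold. Let $\mathcal Y$ be the finite family consisting of

- the spaces $Y_\pi=\{t:Z'(\pi-I)t=0\}$ with $\operatorname{rank}(\pi-I)\ge d+1$;
- the spans of the indicators of at most $d+1$ disjoint subsets.

We claim that

$$\dim(Y\cap W\cap\ker\ell)\le1\qquad(Y\in\mathcal Y,\ \ell\in\mathcal L). \tag{13}$$

For spaces of the second kind, this follows from (G1). For $Y_\pi$, every $t\in Y_\pi\cap W$ has $\pi t\in W$. Either $\pi t=\pm t$, or $t$ and $\pi t$ are linearly independent. The space $\ker(\pi-I)$ has dimension at most $N-d-1=d+1$, and $\ker(\pi+I)$ has dimension at most $N/2=d+1$. By (G1) and (G2), the subspace in (13) is contained in a countable union of lines. This proves the claim.

**Step 3: each $\alpha_n$ is supported in $\bigcup\mathcal Y$.** Consider the proper map

$$\Phi(t)=\Big(Z't,\ \sum_nt_n^2,\ \sum_nt_n^3,\ \dots,\ \sum_nt_n^{2N+1}\Big),$$

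and let $t\notin\bigcup\mathcal Y$.

Suppose that $\Phi(\tilde t)=\Phi(t)$. By the Vandermonde determinant, the power sums determine the nonzero coordinate values and their multiplicities. Thus $\tilde t=\pi t$ for some $\pi$, and $(\pi-I)t\in W$. Since $t\notin\bigcup\mathcal Y$, the range of $\pi-I$ has dimension at most $d$. It meets $W$ trivially by (G1), so $\tilde t=t$.

Next, a vector in the kernel of $d\Phi(t)$ lies in $W$. By the Vandermonde determinant again, it is orthogonal to the indicator of each nonzero level set of $t$. There are at least $d+2$ such level sets, so the vector lies in a space of dimension at most $d$ covered by (G1). It is therefore zero.

Thus $\Phi$ is an immersion at $t$ and has a smooth local left inverse $\Lambda$. By properness and uniqueness of the preimage, the inverse image of a small neighbourhood of $\Phi(t)$ is a small neighbourhood of $t$. Every test function $\psi$ supported sufficiently near $t$ therefore equals $J\circ\Phi$, where $J$ is $\psi\circ\Lambda$ multiplied by a cutoff. By (11), $\langle\alpha_n,\psi\rangle=0$.

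**Step 4: the contradiction.** Put $h(x)=x\{1-\eta(x)\}$ and $\bar h(t)=\sum_nh(t_n)$. Then $h'(0)=0$, $h'(x)=1$ for $|x|\ge2$, and $|\bar h(t)-\sum_nt_n|\le2N$.

For $\nu\ge\mu\ge1$, apply (12) to $\Psi=\eta(|t|^2/\nu^2)\,\eta(\bar h/\mu)$. We have $\Psi(0)=1$ and $\chi(Z't)\partial_n\Psi=A+A_n+A_n^*$, where

$$A=\mu^{-1}\chi(Z't)\,\eta(|t|^2/\nu^2)\,\eta'(\bar h/\mu),\qquad A_n=A\,\{h'(t_n)-1\},$$

$$A_n^*=\chi(Z't)\,\eta(\bar h/\mu)\,\partial_n\{\eta(|t|^2/\nu^2)\}.$$

By (11), $\langle\alpha_n,A\rangle=0$.

For the other two terms we use a fact from linear algebra. A point of $Y\in\mathcal Y$ at which $Z't$ and $\ell(t)$ are bounded lies within a bounded distance of $Y\cap W\cap\ker\ell$. By (13), this subspace is a line or the origin.

Fix $\mu$. On the support of $A_n^*$, both $Z't$ and $\sum_mt_m$ are bounded, and $|t|\le2\nu$. By Step 3, the support of $A_n^*\alpha_n$ lies within a bounded distance of finitely many segments of length $O(\nu)$. All derivatives of $A_n^*$ are $O(1/\nu)$. Lemma C.2 lets us choose $\nu=\nu(\mu)$ so that $\sum_n|\langle\alpha_n,A_n^*\rangle|\le1/\mu$.

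Now let $\mu\to\infty$. On the support of $A_n$, we have $|Z't|\le2$, $|t_n|\le2$ and $\mu\le|\bar h|\le2\mu$. The support of $A_n\alpha_n$ therefore lies within a distance independent of $\mu$ of the finitely many spaces $Y\cap W\cap\{t_n=0\}$.

For large $\mu$, the bound $|\bar h|\ge\mu$ excludes those spaces on which $\sum_mt_m$ vanishes identically. The bound $|\bar h|\le2\mu$ restricts each of the others to a segment of length $O(\mu)$. All derivatives of $A_n$ are $O(1/\mu)$, uniformly in $\nu\ge1$. Hence $\langle\alpha_n,A_n\rangle\to0$ by Lemma C.2.

The left side of (12) thus tends to zero, while the right side equals $i$. This contradiction proves (a). □

### C.3 Proof of part (b)

Here $N=d+2$, $u=\mathbf x_{B_2}$ and $Z=\mathbf x_{S_2}$. The column $\mathbf x_j$ is one of the columns of $Z$. We index the corresponding coordinate of a vector in $\mathbb R^d$ by $j$, and we take $\mathbf r_1=0$ throughout.

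**Step 1: a conditional identity.** Let a row of $\mathbf x^\circ$ be uniform on a large centered cube. Let $\xi_2=u-zr$ have conditional density

$$f_0(\xi_2)+\sum_n\delta_n\,g_n(x^\circ)f_n(\xi_2).$$

Here $f_0$ is uniform on a large centered interval, the $g_n$ are indicators of cubes, and the $f_n\in C_c^\infty$ are even with integral zero. For small $\delta$, this law belongs to the model.

Apply polarization to (10) for $k\in B_0$, and argue as in Step 1 of part (a). For almost every $\mathbf x^\circ$, we obtain

$$\Big\langle\alpha_n,\ e^{it'Zr}\prod_m\psi_m(t_m)\Big\rangle=0$$

for all $r$ and all even Schwartz functions $\psi_m$ with $\psi_m(0)=0$. Take $\psi_m(x)=\zeta(x^2)e^{is_mx^2}$ with $\zeta\in C_c^\infty(0,\infty)$. Fourier inversion gives

$$\langle\alpha_n,J(Z't,t_1^2,\dots,t_N^2)\rangle=0\qquad\text{for }J\in C_c^\infty\big(\mathbb R^d\times(0,\infty)^N\big). \tag{14}$$

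**Step 2: the support.** Suppose that all $d\times d$ minors of $Z$ are nonzero. Let $\mathcal B$ be the union, over $m$, of the spaces $\{t_m=0\}$ and $\{\sum_{l\ne m}t_lz_l=0\}$. We show that $(\mathbf x_j't)\alpha_n$ is supported in $\mathcal B$.

Let $t^0\notin\mathcal B$. Then $\sum_{l\in A}t^0_lz_l\ne0$ for every nonempty proper subset $A$ of the rows. For $|A|\le d$ this follows from linear independence, and for $|A|=d+1$ from the definition of $\mathcal B$.

For $\varrho\in(0,\infty)^N$, put $\Lambda(\varrho)=(\operatorname{sign}(t^0_m)\sqrt{\varrho_m})_m$. Given a test function $\psi$ supported sufficiently near $t^0$, define

$$J(z,\varrho)=\tfrac12\{z_j+\mathbf x_j'\Lambda(\varrho)\}\;\zeta_0(z-Z'\Lambda(\varrho))\;\psi(\Lambda(\varrho)),$$

where $\zeta_0$ is a smooth cutoff with $\zeta_0(0)=1$ and sufficiently small support.

The function $J(Z't,t_1^2,\dots,t_N^2)$ vanishes unless $t$ arises from a point in the support of $\psi$ by changing the signs in some set $A$. The factor $\zeta_0$ removes every nonempty proper $A$, and the first factor removes the full set. What remains is $(\mathbf x_j't)\psi(t)$. The claim now follows from (14).

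**Step 3: the contradiction.** For each $n$, let $p_n$ be a uniform row density on the union of a small cube and its reflection in the coordinate $x_j$. Choose the cubes so that all $d\times d$ minors of $Z$ are nonzero on the compact support of $\prod_np_n$.

Consider any mixture of the $p_n$, together with an independent error $\xi_2$ that has an even density in $C_c^\infty$. This law belongs to the model, and (10) gives $\mathrm E\{w'(u-Zr)\}=-r_j$. By polarization and continuity,

$$-i\int\sum_n\langle\alpha_n,e^{it'Zr}\partial_n\Psi\rangle\prod_mp_m\,d\mathbf x^\circ=-r_j\Psi(0)$$

whenever $\Psi=\prod_m\psi(t_m)$ with $\psi$ an even Schwartz function.

Take $\psi(x)=\eta(x/\mu)$. Integrate over $r$ against the Schwartz function $k$ defined by $\int e^{iz'r}k(r)\,dr=z_j\chi(z)$. Since $\int r_jk(r)\,dr=-i$, we obtain

$$\int\sum_n\langle\alpha_n,(\mathbf x_j't)\chi(Z't)\,\partial_n\Psi\rangle\prod_mp_m\,d\mathbf x^\circ=-1. \tag{15}$$

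At a point of $\mathcal B$ with $|Z't|\le2$, some coordinate $t_m$ is bounded. Indeed, either $t_m=0$ or $Z't=t_mz_m'$, and $z_m\ne0$. The map $t\mapsto(Z't,t_m)$ has rank $N-1$. Such points therefore lie within a bounded distance of $N$ lines, uniformly on the support of $\prod_mp_m$.

The test functions in (15) are supported in $|t|\le2\sqrt N\mu$, and all their derivatives are $O(1/\mu)$. By Step 2 and Lemma C.2, the sum in (15) tends to zero for almost every $\mathbf x^\circ$, and it is bounded by $K\|a\|$. Dominated convergence contradicts (15). □

### C.4 Proofs of parts (c) and (d)

In (c) we have $N=v$, and the model contains all nonsingular centered Gaussian laws. The statistic $ssd=\mathbf x'\mathbf x$ is sufficient and complete for this exponential family. By (10), $\mathrm E(w'\mathbf x_k\mid ssd)=\delta_{jk}$.

Multiply by $(ssd^{-1})_{kj}$, sum over $k$, and apply the Cauchy–Schwarz inequality. This gives

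$$\mathrm E(|w|\mid ssd)\ge\{(ssd^{-1})_{jj}\}^{1/2}.$$

Under the identity covariance, the right side is distributed as the reciprocal of the absolute value of a standard normal variable. It is not integrable, which contradicts Lemma C.1.

In (d), take $\mathbf r_1=0$, and choose $N$ cubes whose projections on the coordinates $S_1$ are disjoint. Let $p_n$ be uniform on the $n$th cube, and let $f_n\in C_c^\infty$ be densities with mean zero. Every mixture of the densities $p_n(x^\circ)f_n(u)$ belongs to the model.

Apply polarization to (10), and shrink the cubes. Almost every $\mathbf x^\circ$ has rank $N$ and has distinct rows on $S_1$. Hence, for almost every $\mathbf x^\circ$,

$$\int a(u)\prod_mf_m(u_m)\,du=0,\qquad\int a(u)'u\prod_mf_m(u_m)\,du=\prod_m\int f_m .$$

By multilinearity, these identities hold for any given real $f_m\in C_c^\infty$ with $\int uf_m(u)\,du=0$.

Choose a signed $f\in C_c^\infty$ with $\int f=1$ and $\int uf=\int u^2f=0$. Use the first identity with $f_n(u)=uf(u)$ and all other $f_m=f$. This gives $\int a_nu_n\prod_mf(u_m)\,du=0$ for every $n$. Summing over $n$ contradicts the second identity with all $f_m=f$. □
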